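# Optimizing Random Mixup without Random Matrix Theory

Claude

*Autonomous unpublished manuscript*

### Abstract

Random mixup releases noisy averages of about $m$ private records. Li, Cao and Yao explained the "sweet spot" of $m$ through an error bound for least squares, derived from the extreme eigenvalues of the mixup matrix. We give a short elementary proof that uses one fourth moment identity and the normal equations. It proves the published version of their theorem, with the square of the claimed rate. The first version allows arbitrary designs and, read literally, is false in two boundary cases. We give a counterexample for each. Once rows of extreme norm are excluded, as clipping does, the same proof shows exactly when the original inequality holds. In particular, it holds when the regression model is the actual output of the release algorithm.

## 1 Introduction

Differentially private data release lets anyone train a model without access to the original records. In DPMix (Lee et al., 2019), each released sample is an average of $m$ random records plus Gaussian noise. Averaging reduces the noise needed for privacy, but it also weakens the signal, and experiments favor an intermediate $m$.

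Li et al. (2022) studied this trade-off for Poisson subsampling under Gaussian Differential Privacy (GDP) (Dong et al., 2022). Their main result, Theorem 3.1, bounds the error of least squares on $T$ samples released from $n$ records. The bound is smallest at $m\asymp n/\sqrt T$. The published version (Li et al., 2024) states the result for centered data and $m\to\infty$. Both versions attribute it to the extreme eigenvalues of the $n\times n$ matrix $M^\top M$, where $M$ is the mixup matrix.

In this paper we show that these eigenvalues are not needed, for two reasons. First, given the records, the released samples are i.i.d., and least squares depends only on their sample means and covariances. A variance computation controls these, as in the analysis of sparse sketches by Meng & Mahoney (2013) and Nelson & Nguyen (2013). Second, the bias caused by the privacy noise is proportional to its variance, whereas the bound to be proved is proportional to its standard deviation. This leaves enough room for Markov's inequality, and no constant has to be tracked.

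The computation also reveals an error term caused by the mean of the design. It vanishes for centered data, and in general it decides whether the original inequality is true.

## 2 Random Mixup with Gaussian Differential Privacy

This section fixes the model and recalls the statement to be proved.

**Regression model:** Let $y=X\beta^*+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. The design $X\in\mathbb R^{n\times p}$ is deterministic with rows $x_i$, and the eigenvalues of $\Sigma=X^\top X/n$ lie between $\lambda_{\min}$ and $\lambda_{\max}$. A bar denotes an average, $\|\cdot\|$ is the Euclidean norm, and $R=\max_i\|x_i\|$.

**Released data:** Let $1\le m<n$. The entries of $M\in\mathbb R^{T\times n}$ are independent, and each equals $1/m$ with probability $m/n$ and $0$ otherwise. Set
$$\tilde X=MX+E_X,\qquad \tilde y=My+E_Y,\qquad \tilde\beta=(\tilde X^\top\tilde X)^{-1}\tilde X^\top\tilde y. \tag{1}$$
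The entries of $E_X$ and $E_Y$ are independent centered Gaussians with standard deviations $C_X/(m\sqrt L)$ and $C_Y/(m\sqrt L)$, where
$$L=\ln\Big(1+\frac{\mu^2n^2}{m^2T}\Big).$$
This is the $\mu$-GDP calibration of Li et al. (2022), which we take as a definition. The numbers $C_X,C_Y$ are fixed multiples of the levels $C_x,C_y$ at which their algorithm clips features and labels. The arrays $\varepsilon,M,E_X,E_Y$ are independent.

**Asymptotics:** Throughout, $n\to\infty$ with
$$\frac{mT}{n^2}\to0,\qquad \frac nT\to\alpha\in[0,1). \tag{2}$$
Unless stated otherwise, $\mu,\sigma,C_X,C_Y,\lambda_{\min},\lambda_{\max}$ are positive constants. Li et al. take limits in $n,m,T$, and clipping at a fixed level bounds $p$, because $p\lambda_{\min}\le R^2$. Our theorem also lets $p$ grow, with $\|\beta^*\|$ bounded. We write $Z_n=O_P(c_n)$ when $\|Z_n\|/c_n$ is bounded in probability.

**The original inequality:** Define
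$$a=\frac1m-\frac1n,\qquad \eta=\frac1{m\sqrt{aL}}=\bigg[\frac{m(n-m)}n\ln\Big(1+\frac{\mu^2n^2}{m^2T}\Big)\bigg]^{-1/2}.$$
Theorem 3.1 of Li et al. (2022) asserts that, under (2),
$$\|\tilde\beta-\beta^*\|\le B_n:=\frac{2C_X\|\beta^*\|+2C_Y}{\sqrt{\lambda_{\min}(1-\sqrt\alpha)}}\,\eta+\frac{2\sigma\sqrt p\,\ln n}{\sqrt n}\,\frac{(1+\sqrt\alpha)\sqrt{\lambda_{\max}}}{(1-\sqrt\alpha)\sqrt{\lambda_{\min}}} \tag{3}$$
with probability one in the limit. As in their proof, this means with probability tending to one. We use only that $B_n\asymp\eta+\sqrt{p/n}\,\ln n$, so our results hold for any positive constants in front of the two terms.

## 3 Optimizing the Mixup Degree

We first state the error bound and its consequences. We then discuss its hypotheses and compare the two proofs.

### 3.1 Main Results

The mean of the design enters through
$$\rho=\frac{\|\bar x\|}{\sqrt n\,(a+\|\bar x\|^2)}.$$

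**Theorem 3.1.** *Assume (2) and*
$$p\,(p+R^2/m)=o(T). \tag{4}$$
*Then*
$$\|\tilde\beta-\beta^*\|=O_P\big(\eta^2+\sqrt{p/n}+\rho\big). \tag{5}$$
*Moreover, (3) holds with probability tending to one if and only if $\rho=o(B_n)$.*

The proof is in Appendix B. For fixed $p$, condition (4) reads $R^2=o(mT)$, which clipped features satisfy. Since $R^2\le n\lambda_{\max}$, it is also automatic when $m\to\infty$ or $\alpha=0$. The condition on $\rho$ can be made explicit.

**Corollary 3.2.** *Let $p$ be fixed and $R^2=o(mT)$. Then $B_n\asymp\eta$ and $\|\tilde\beta-\beta^*\|=O_P(\eta)$. Inequality (3) holds with probability tending to one except in exactly the following case: $\alpha>0$ and, along some subsequence, both $\sqrt n=O(m)$ and $m\|\bar x\|^2\asymp1$.*

No additional condition is needed in the published setting, or when (1) is what the algorithm actually releases.

**Corollary 3.3.** *For fixed $p$, (3) holds with probability tending to one in each of the following settings.*

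*(a) The data are centered before mixup, $m\to\infty$, and $m\sqrt T/n\to\nu\in(0,\infty)$, as in Li et al. (2024). In this case $\|\tilde\beta-\beta^*\|=O_P(\sqrt T/n)$, while $B_n\asymp(\sqrt T/n)^{1/2}$.*

*(b) Clipping is inactive. That is, $R\le C_x$ with $C_x$ fixed, and $C_y=C_y(n)$ satisfies $\mathbb P(\max_i|y_i|\le C_y)\to1$.*

Finally, the order $m^*\asymp n/\sqrt T$ minimizes the error itself as well as its upper bound.

**Corollary 3.4.** *Let $p$ and $\beta^*\ne0$ be fixed, with $\bar x=0$ and $R^2=o(mT)$. Then $(n/\sqrt T)\|\tilde\beta-\beta^*\|$ is bounded in probability if $m\asymp n/\sqrt T$. It tends to infinity in probability if $m\sqrt T/n$ tends to $0$ or to $\infty$.*

The corollaries are proved in Appendix C.

### 3.2 Counterexamples and Discussion

With $C_X,C_Y$ fixed and no restriction on the design, (2) does not imply (3). Both examples below take $p=1$, $\beta^*=1$ and $T=2n$. Both satisfy every stated hypothesis of Theorem 3.1 in Li et al. (2022).

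**A small nonzero mean.** Let $m=\lceil\sqrt n\rceil$ and $x_i=(-1)^i+m^{-1/2}$. Then $\Sigma\to1$, $R\le2$ and $m\bar x^2\to1$. This is the exceptional case of Corollary 3.2, so the probability of (3) does not tend to one. The reason is that all released labels share the offset $\bar\varepsilon$, which least squares partly attributes to $\bar x$. The resulting error has the same order $n^{-1/4}$ as $B_n$, with an unbounded Gaussian factor.

**Rows of extreme norm.** Let $m=1$, $x_1=-x_2=\sqrt{n/2}$, and $x_i=0$ for $i>2$. Then $\Sigma=1$, $\rho=0$ and $B_n\to0$. The first two columns of $M$ vanish with probability $(1-1/n)^{4n}\to e^{-4}$. Conditionally on this event, $\tilde X=E_X$ is independent of $\tilde y$, so $\tilde\beta$ is symmetric about zero. Hence
$$\liminf_n\ \mathbb P\big(|\tilde\beta-\beta^*|\ge1\big)\ge e^{-4}/2.$$
Thus (4) cannot simply be dropped. We make no claim about other sequences that violate it.

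The assumptions added in Li et al. (2024), centering and $m\to\infty$, rule out the first and the second example respectively.

### 3.3 Comparison with the Proof in Li et al. (2022)

The original proof bounds both ends of the spectrum of $M^\top M$ by the theorem of Bai & Yin (1993). It pads $M$ with extra columns when $\alpha=0$ and treats $E_X$ in the same way. It then estimates a cross term and finishes with Gaussian tail bounds.

The spectral step does not apply as written, since Bai and Yin assume centered entries with a fixed distribution. It would give $\|M\|_{\rm op}^2=O_P(T/(mn))$, whereas
$$\|M\|_{\rm op}^2\ge\frac{(\mathbf 1^\top M\mathbf 1)^2}{nT}=(1+o_P(1))\frac Tn .$$
Even after centering, the entries have kurtosis of order $n/m\to\infty$. That route therefore requires spectral estimates for sparse random matrices.

Our proof never forms $M^\top M$. It applies one variance bound twice and treats all $\alpha$ and $m$ together. The sweet spot comes entirely from the scalar $\eta^2$, which is proportional to the noise variance divided by the signal variance in one released sample.

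## 4 Conclusion

The error of least squares after random mixup can be read from sample means and covariances. This gives an elementary proof of the bound of Li et al. and identifies the correction that its first version needs. For centered data in fixed dimension, it also improves the rate at the optimal mixup degree from $T^{1/4}/\sqrt n$ to $\sqrt T/n$.

## A Related Works

### A.1 Private Release by Random Mixing

The model, the bound (3) and the order of $m^*$ are due to Li et al. (2022, 2024), who build on Lee et al. (2019). The closest other analysis we know is that of Wu et al. (2022). They mix with a dense $\pm1$ matrix, add Gaussian noise, and control the normal equations by the Johnson–Lindenstrauss lemma. Their matrix is centered and dense, so the two effects in Section 3.2 do not arise.

### A.2 Sketching and Noisy Covariates

Our tools are standard. Reducing sketched least squares to a Gram matrix estimate and a cross product estimate goes back to Sarlós (2006). Meng & Mahoney (2013) and Nelson & Nguyen (2013) control a sparse sketch by a second moment in Frobenius norm. Lemma B.1 applies this idea to independent weights.

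That added noise acts as a ridge penalty appears in Sheffet (2017) and Showkatbakhsh et al. (2019). The resulting bias is the classical attenuation of measurement error models (Fuller, 1987). Our contribution is to apply these tools to the sparse, uncentered matrix $M$ and to isolate the term $\rho$.

## B Proof of Theorem 3.1

We begin with a variance bound.

**Lemma B.1.** *Let $\xi_1,\dots,\xi_N$ be independent, with mean $0$, variance $1$ and finite fourth moments. For deterministic vectors $u_i,v_i$, let $(z_t,w_t)$, $1\le t\le T$, be independent copies of*
$$z=u_0+\sum_{i=1}^N\xi_iu_i,\qquad w=v_0+\sum_{i=1}^N\xi_iv_i .$$
*With sums over $i\ge1$, put*
$$U=\sum\|u_i\|^2,\qquad V=\sum\|v_i\|^2,\qquad K=\sum(\mathbb E\xi_i^4-3)_+\|u_i\|^2\|v_i\|^2 .$$
*Then*
$$\mathbb E\,\Big\|\frac1T\sum_tz_tw_t^\top-\bar z\bar w^\top-\operatorname{Cov}(z,w)\Big\|_F\le\frac{3\sqrt{UV}+\sqrt K}{\sqrt T}.$$

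*Proof.* The left side does not depend on $u_0,v_0$, so take them to be zero. If $z,w$ are scalars, expanding the product and using Cauchy–Schwarz gives
$$\mathbb E z^2w^2=UV+2\Big(\sum u_iv_i\Big)^2+\sum(\mathbb E\xi_i^4-3)u_i^2v_i^2\le3UV+K .$$
Summing over pairs of coordinates gives $\mathbb E\|zw^\top\|_F^2\le3UV+K$ in general. The average of $T$ independent copies of $zw^\top$ therefore has root mean square error at most $\sqrt{(3UV+K)/T}$. Finally, $\mathbb E\|\bar z\|\|\bar w\|\le\sqrt{UV}/T$. $\square$

*Proof of Theorem 3.1.* By (2), $m/n=(mT/n^2)(n/T)\to0$. We may thus assume $2m\le n\le T$, so that $1/(2m)\le a\le1/m$. Bernoulli's inequality gives $mL\ge\ln(1+\mu^2n^2/(mT))\to\infty$. Hence $\eta\to0$, and
$$e_n:=\eta^2+\sqrt{p/n}=o(B_n).$$

**Rescaling.** The variables $\xi_{ti}=\sqrt{n/a}\,(M_{ti}-1/n)$ have mean $0$ and variance $1$. Since $\xi_{ti}^2\le n/(am^2)\le 2n/m$, they satisfy $\mathbb E\xi_{ti}^4\le2n/m$. The rows of $\tilde X/\sqrt a$ and the entries of $(\tilde y-\tilde X\beta^*)/\sqrt a$ are
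$$z_t=\frac{\bar x}{\sqrt a}+\frac1{\sqrt n}\sum_i\xi_{ti}x_i+\eta C_Xg_t,$$
$$r_t=\frac{\bar\varepsilon}{\sqrt a}+\frac1{\sqrt n}\sum_i\xi_{ti}\varepsilon_i+\eta\,(C_Yh_t-C_Xg_t^\top\beta^*),$$
where $g_t\in\mathbb R^p$ and $h_t\in\mathbb R$ are independent standard Gaussians. Given $\varepsilon$, the pairs $(z_t,r_t)$ are i.i.d. In terms of the sample covariances $A=\frac1T\sum_tz_tz_t^\top-\bar z\bar z^\top$ and $b=\frac1T\sum_tr_tz_t-\bar r\bar z$, the normal equations are
$$(A+\bar z\bar z^\top)(\tilde\beta-\beta^*)=b+\bar r\bar z. \tag{6}$$

**Sample moments.** We apply Lemma B.1 twice, counting $h_t$ and the coordinates of $g_t$ among its variables $\xi_i$. Being Gaussian, they add nothing to $K$. In both applications $U=\operatorname{tr}\Sigma+p\eta^2C_X^2=O(p)$.

For $w_t=z_t$, the covariance is $\Sigma+\eta^2C_X^2I$, and $K\le\frac2{mn}\sum_i\|x_i\|^4=O(pR^2/m)$. By (4) and Markov's inequality, with probability tending to one,
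$$\tfrac12\lambda_{\min}I\preceq A\preceq2\lambda_{\max}I. \tag{7}$$

For $w_t=r_t$, condition on $\varepsilon$. The covariance is $X^\top\varepsilon/n-\eta^2C_X^2\beta^*$, and
$$V=\frac{\|\varepsilon\|^2}n+O(\eta^2),\qquad K\le\frac2{mn}\sum_i\|x_i\|^2\varepsilon_i^2 .$$
Thus $\mathbb EV=O(1)$ and $\mathbb EK=O(p)$. Also $\mathbb E\|X^\top\varepsilon/n\|^2=O(p/n)$. The means $\bar z,\bar r$ have conditional mean square errors $U/T$ and $V/T$. Since $T\ge n$, Markov's inequality gives
$$b=-\eta^2C_X^2\beta^*+O_P\big(\sqrt{p/n}\big),\qquad \bar z=\frac{\bar x}{\sqrt a}+O_P\big(\sqrt{p/n}\big),\qquad \bar r=\frac{\bar\varepsilon}{\sqrt a}+O_P(n^{-1/2}). \tag{8}$$

**Solving the normal equations.** On the event (7), the Sherman–Morrison identity $(A+\bar z\bar z^\top)A^{-1}\bar z=(1+\bar z^\top A^{-1}\bar z)\bar z$ turns (6) into
$$\tilde\beta-\beta^*=(A+\bar z\bar z^\top)^{-1}b+\frac{\bar r\,A^{-1}\bar z}{1+\bar z^\top A^{-1}\bar z}.$$
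The first term has norm at most $2\|b\|/\lambda_{\min}=O_P(e_n)$. By (7), the second has norm $\kappa|\bar r|\varphi(\|\bar z\|)$, where $\varphi(s)=s/(1+s^2)$ and the random factor $\kappa$ lies between two positive constants $c$ and $C$.

The function $\varphi$ is bounded and $1$-Lipschitz, and $\bar\varepsilon/\sqrt a=O_P(\sqrt{m/n})=O_P(1)$. Replacing $\bar r$ and $\bar z$ by their leading terms in (8) therefore costs $O_P(\sqrt{p/n})$. Since $\varphi(\|\bar x\|/\sqrt a)=\sqrt{na}\,\rho$, we obtain
$$\|\tilde\beta-\beta^*\|=\kappa\rho\,|\sqrt n\,\bar\varepsilon|+O_P(e_n),\qquad c\le\kappa\le C. \tag{9}$$

Now $\sqrt n\,\bar\varepsilon\sim\mathcal N(0,\sigma^2)$, which proves (5). If $\rho=o(B_n)$, the error is $o_P(B_n)$, and (3) follows. Otherwise $\rho\ge\delta B_n$ along a subsequence, for some $\delta>0$. Along it, (9) shows that (3) fails with probability at least $\mathbb P\big(c\delta\,|\mathcal N(0,\sigma^2)|>2\big)-o(1)$, which has a positive limit. $\square$

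## C Proofs of the Corollaries

### C.1 Proof of Corollary 3.2

The inequality $\ln(1+u^2)\le u$ for $u\ge0$ gives
$$\eta^2\ge\frac1{mL}\ge\frac{\sqrt T}{\mu n}\ge\frac1{\mu\sqrt n}.$$
Hence $B_n\asymp\eta$. With $\tau=m^2/n$, the definitions give
$$\frac\rho\eta=\varphi\Big(\frac{\|\bar x\|}{\sqrt a}\Big)\cdot\sqrt{\tau\ln\Big(1+\frac{\mu^2n}{\tau T}\Big)} .$$
The two factors are at most $1/2$ and $\mu\sqrt{n/T}$. So $\rho=O(\eta)$, and (5) bounds the error by $O_P(\eta)$.

The product fails to tend to zero exactly when both factors stay away from zero along a common subsequence. For the first factor, this means $m\|\bar x\|^2\asymp1$. The second increases with $\tau$ and with $n/T$, and it tends to zero when either of them does. It therefore stays away from zero exactly when $\alpha>0$ and $\sqrt n=O(m)$. Theorem 3.1 completes the proof. $\square$

### C.2 Proof of Corollary 3.3

(a) Here $X$ is the centered design, so $\rho=0$. Also $mT/n^2\sim\nu^2/m\to0$ and $R^2\le n\lambda_{\max}=o(mT)$. Centering $y$ replaces $\varepsilon$ by $\varepsilon-\bar\varepsilon\mathbf 1$. The derivation of (9) used only that $\varepsilon$ is independent of $(M,E_X,E_Y)$ and that $\mathbb E\varepsilon\varepsilon^\top\preceq\sigma^2I$. Both remain true, so the error is $O_P(\eta^2+n^{-1/2})$. It remains to note that $n^{-1/2}\le\sqrt T/n$ and
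$$\eta^2\sim\frac{\sqrt T}{n}\cdot\frac1{\nu_n\ln(1+\mu^2/\nu_n^2)},\qquad \nu_n=\frac{m\sqrt T}n. \tag{10}$$

(b) Since $\mathbb P(|y_1|\le C_y)\le\mathbb P(|\varepsilon_1|\le C_y)$, the hypothesis forces $C_Y\to\infty$. Let $\beta^\circ$ be the estimator computed with $E_Y/C_Y$ in place of $E_Y$. Corollary 3.2 gives $\|\beta^\circ-\beta^*\|=O_P(\eta)$. Given $\tilde X$, the difference $\tilde\beta-\beta^\circ$ is a centered Gaussian vector with covariance
$$\frac{(C_Y-1)^2\eta^2}{T}\,(A+\bar z\bar z^\top)^{-1}.$$
By (7), it is $O_P(C_Y\eta/\sqrt T)$. The total error is thus $o_P(C_Y\eta)$, while $B_n\ge2C_Y\eta/\sqrt{\lambda_{\min}}$. $\square$

### C.3 Proof of Corollary 3.4

Formula (10) holds for every sequence satisfying (2). Together with (5), it gives the first claim.

If $\nu_n$ tends to $0$ or $\infty$, then (10) gives $\eta^2n/\sqrt T\to\infty$, and hence $\eta^2\sqrt n\to\infty$. As $\bar x=0$, (8) yields $\bar z=O_P(n^{-1/2})$ and
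$$\|b+\bar r\bar z\|=(1+o_P(1))\,\eta^2C_X^2\|\beta^*\|.$$
By (7), $A+\bar z\bar z^\top\preceq3\lambda_{\max}I$ with probability tending to one. So (6) implies $\|\tilde\beta-\beta^*\|\ge\eta^2C_X^2\|\beta^*\|/(4\lambda_{\max})$ with probability tending to one, which proves the second claim. $\square$
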